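# A sharp threshold for stabilizing isotropic orientation-preserving planar switched systems on sparse random digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how likely a large random discrete-time switched linear system is to admit a stabilizing time-dependent switching signal. The admissible transitions form an Erdős–Rényi digraph of mean degree $c$. The $N$ subsystem matrices are independent, with a common rotation-invariant density satisfying mild moment and nondegeneracy conditions. For planar systems with positive determinants we find an explicit critical degree $c_*$ and the limiting probability of stabilizability for every $c\ne c_*$, with no restriction on the signal. The limit is $1$ above $c_*$ and less than $1$ below it, where it can exceed the limiting probability that some cycle of the digraph is stabilizing. The main step reduces closed walks of arbitrary length to cycles. In every dimension, we show that above $c_*$ an online algorithm finds a stabilizing cycle with high probability after inspecting about $\sqrt N$ subsystems, and we compute the limiting probability below $c_*$ for signals whose overshoot is at most a small power of $N$.

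## 1. Introduction

A switched linear system evolves by applying, at each time, one matrix from a finite family. A digraph specifies which matrix may follow which. The system is *stabilizable* if some admissible sequence, chosen independently of the state, drives every initial state to zero.

Kundu and Chatterjee [14] weight the digraph by means of Lyapunov-like functions and show that repeating a closed walk of negative weight stabilizes the system. Kundu, Balachandran and Chatterjee [13] reduce such walks to cycles and ask how likely it is that a family admits a stabilizing signal of this kind. They give a randomized algorithm that succeeds when the outdegrees into the stable subsystems are large and the weights have a favourable mean; see also [4]. These conditions are only sufficient, and they concern the weights rather than the matrices [12, §5]. Necessary conditions are left open in [13].

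For scalar weights, Mathieu and Wilson [15] found the limit law of the minimum mean-weight cycle in a random network. Matrices bring a new difficulty. Expansion accumulated during one part of a walk can be cancelled during another, so a long walk may stabilize although none of its cycles does. Bochi and Morris [5, Theorem 4] show that, on a nonempty open set of planar families, such cancellations bring the best growth rate of a Baire-generic family down to the trivial bound given by the determinants. There, no better lower bound is stable under perturbation. For almost every choice of parameters, Fayad and Krikorian [8] and Avila and Roblin [3] control the cancellations in products of two matrices when one of them has suitably vanishing frequency. To rule out stabilization we need to control all walks.

We take the matrices themselves to be independent and isotropic, let the digraph be random with constant mean degree $c$, and ask:

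(a) For which $c$ does a stabilizing signal exist, and how can it be found?

(b) What is the probability that one exists?

Our contributions are the following.

- In every dimension we identify a degree $c_*$ above which an online algorithm finds a stabilizing cycle with high probability (Theorem 1).
- For planar systems with positive determinants and $c<c_*$, we prove a matrix counterpart of the reduction from walks to cycles in [13], valid with high probability (Theorem 2). It gives a necessary condition for stabilizability.
- For the same planar systems we compute the limiting probability of stabilizability for all $c\neq c_*$ (Theorem 3). This is our main result. Besides stabilizing cycles, the formula involves certain *unstable* cycles whose expansion can be cancelled by a long excursion.
- In every dimension, $c_*$ is the threshold for signals with overshoot at most $N^\varepsilon$ (Theorem 4).

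Section 2 sets up the model. The results are stated in §3 and §4 and illustrated in §5. Open questions appear in §6, and the proofs are collected in §7.

**Notation.** Norms are Euclidean. A matrix $B$ has eigenvalues $\lambda_i(B)$, ordered by nonincreasing modulus, spectral radius $\rho(B)$, and singular values $\varsigma_1\ge\varsigma_2\ge\cdots$. We put $\xi(B)=\log\max(\|B\|,\|B^{-1}\|)$ and $\Lambda=\log N$. The planar rotation by $\theta$ is $R_\theta$. "With high probability" (w.h.p.) refers to $N\to\infty$.

## 2. Preliminaries

We consider
$$x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^d,\quad \sigma(t)\in\mathcal P=\{1,\dots,N\},\tag{1}$$
with $d\ge2$ fixed.

### 2.1 Properties of the family

The following holds throughout.

**Assumption 1.** The $A_v$, $v\in\mathcal P$, are independent copies of a random matrix $A$ such that

- $A$ has a density, and $UAV$ has the law of $A$ for all $U,V\in SO(d)$;
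- $\mathsf E e^{\varepsilon_0\xi(A)}<\infty$ for some $\varepsilon_0>0$, and $\mathsf P(|\det A|<1)>0$.

Theorems 2 and 3 also require:

**Assumption 2.** $d=2$ and $\det A>0$ almost surely.

Positive determinants are automatic for systems obtained by sampling continuous-time linear dynamics.

Write an invertible $B$ as $QT$, where $Q\in SO(d)$ and $T$ is upper triangular with its first $d-1$ diagonal entries positive. Put $r_i(B)=|T_{ii}|$ and define
$$\kappa(s)=\mathsf E\prod_{i=1}^d r_i(A)^{-s_i},\qquad s(a)=\big(a,(a-1)_+,\dots,(a-d+1)_+\big),$$
$$c_*=1\Big/\inf_{a>0}\kappa(s(a)).\tag{2}$$

Let $B_\ell$ denote a product of $\ell$ independent copies of $A$. Factoring $A_jQ_{j-1}=Q_jT_j$ successively, with $Q_0=I$, gives $B_\ell=Q_\ell T_\ell\cdots T_1$. By isotropy the $T_j$ are independent copies of the triangular factor of $A$ (cf. [17]). Hence
$$\mathsf E\prod_i r_i(B_\ell)^{-s_i}=\kappa(s)^\ell.\tag{3}$$

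### 2.2 Properties of the switching signal

Fix $c>0$. The digraph $G$ on $\mathcal P$ contains each of the $N^2$ possible edges with probability $c/N$, independently of the other edges and of the matrices. A switching signal is an infinite walk on $G$. It is *stabilizing* if all solutions of (1) tend to zero.

A finite walk $W=(v_1,\dots,v_n)$ has length $|W|=n$ and matrix $A_W=A_{v_n}\cdots A_{v_1}$. Its *trace* is the digraph formed by its vertices and the edges $(v_t,v_{t+1})$. The walk is *closed* if $(v_n,v_1)$ is an edge of $G$. A *cycle* is a closed walk with distinct vertices, taken up to rotation. A closed walk is *stabilizing* if $\rho(A_W)<1$.

**Fact 1.** The system (1) is stabilizable if and only if $G$ has a stabilizing closed walk.

Indeed, such a walk can be repeated. Conversely, a stabilizing signal visits some vertex infinitely often. By invertibility, the products from the first visit to the later visits tend to zero.

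Cycles do not suffice in Fact 1. In the following variant of [5, Example 1.1], allow all transitions between $A_1=\operatorname{diag}(2,1/8)$ and $A_2=1.1R_{\pi/4}$. All three cycles are unstable, but $\rho(A_2^2A_1)=0.605$.

**Definition 1.** For $s\in[0,\infty)^d$ put $\Xi_s(B)=\prod_i|\lambda_i(B)|^{s_i}$. A closed walk is *$s$-contractive* if $\Xi_s(A_W)\le1$.

A stabilizing closed walk is $s$-contractive for every such $s$.

### 2.3 The problems

**Problem A.** Construct a stabilizing signal when the degree is large enough, and find an obstruction when it is not.

**Problem B.** Compute the limiting probability that (1) is stabilizable.

## 3. Solution A

For $c>c_*$, Lemma 1 in §7 supplies $m\in\mathbb N$ and $M\ge1$ such that
$$c^m\,\mathsf P\big(\|B_m\|\le\tfrac12,\text{ and all $m$ factors have norm}\le M\big)>1.\tag{4}$$
Like the algorithm of [13], ours grows a path and closes it with a backward edge. It keeps several paths alive, as in the block argument for branching random walks [11].

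**Algorithm 1.**

1. Mark $K=\lceil\Lambda^2\rceil$ vertices and call them roots.
2. From each root in turn, grow a breadth-first tree of depth $m$, testing only edges to unmarked vertices and marking the vertices found. Accept a vertex at depth $m$ if the $m$ matrices preceding it in its tree satisfy the event in (4). The first $K$ accepted vertices become the new roots. If there are fewer, fail.
3. After $\lceil\sqrt N\Lambda\rceil$ rounds of Step 2, follow the ancestry of one root. This is a path made of blocks of $m$ vertices. Look for an edge from the end of a block to the start of the same or an earlier block, and return the resulting cycle.

**Theorem 1.** *Let $c>c_*$. W.h.p. Algorithm 1 returns a cycle after marking at most $\sqrt N\log^4N$ vertices. The signal that repeats this cycle satisfies*
$$\|A_{\sigma(t)}\cdots A_{\sigma(t')}\|\le C\,2^{-(t-t')/m}\qquad(t\ge t'),$$
*with $C$ independent of $N$. Moreover, w.h.p. $G$ contains at least $N^{1/3}$ vertex-disjoint stabilizing cycles.*

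If $c<c_*$, then $c\kappa(s(a))<1$ for some $a>0$. In the plane this yields an obstruction.

**Theorem 2.** *Let Assumption 2 hold and let $c\kappa(s(a))<1$ with $a>0$. Let $G'$ be an induced subgraph of $G$, chosen without reference to the matrices. W.h.p. the following are equivalent:*

*i) $G'$ has an $s(a)$-contractive closed walk;*

*ii) $G'$ has an $s(a)$-contractive cycle.*

*In particular, w.h.p. ii) is necessary for $G'$ to carry a stabilizing signal.*

**Remark 1.** There is no bound on the length of the walk in i). A long walk uses each matrix many times, so its factors are far from independent. We use independence only for lengths up to $(\log N)^{21/20}$. All greater lengths are handled by a single random parameter, a common rotation of the matrices.

## 4. Solution B

For $c<c_*$ define
$$a_c=\inf\{a>0:\ c\kappa(s(a))<1\},\qquad \nu=1-\frac1{\max(1,a_c)}.$$
Let $\zeta$ be the least solution in $[0,1]$ of $\zeta=e^{c(\zeta-1)}$. Put $q_\ell=\mathsf P(\rho(B_\ell)<1)$ and, when $d=2$,
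$$q'_\ell=\mathsf P\big(|\lambda_1(B_\ell)|\,|\lambda_2(B_\ell)|^{\nu}<1\le|\lambda_1(B_\ell)|\big).$$

**Theorem 3.** *Let Assumption 2 hold. If $c>c_*$, then (1) is stabilizable w.h.p. If $c<c_*$, then*
$$\lim_{N\to\infty}\mathsf P\big(\text{(1) is stabilizable}\big)=1-\exp\Big(-\sum_{\ell\ge1}\frac{c^\ell}{\ell}\big[q_\ell+(1-\zeta^\ell)^2q'_\ell\big]\Big)<1.\tag{5}$$

**Remark 2.** The term $q_\ell$ counts stabilizing cycles. The term $q'_\ell$ counts unstable cycles that contract area strongly enough, and $(1-\zeta^\ell)^2$ is the chance that such a cycle lies in the giant strong component. A signal can wind around it a logarithmic number of times and then follow an excursion that sends its expanding direction almost exactly to its contracting direction. If $a_c\le1$, then $q'_\ell=0$ and this mechanism contributes nothing.

Removing the short cycles leaves a zero–one law.

**Corollary 1.** *Let Assumption 2 hold. Delete every vertex lying on a cycle of length at most $\ell_N$, where $\ell_N\to\infty$ and $\ell_N=o(\log N)$. The probability that the remaining system is stabilizable tends to $0$ if $c<c_*$ and to $1$ if $c>c_*$.*

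The *overshoot* of a signal is $\sup_{t\ge t'}\|A_{\sigma(t)}\cdots A_{\sigma(t')}\|$. The signals of Theorem 1 have bounded overshoot. The next result does not need Assumption 2.

**Theorem 4.** *Let $d\geq 2$ and $c<c_*$. For every sufficiently small $\varepsilon>0$, the probability that (1) has a stabilizing signal with overshoot at most $N^\varepsilon$ tends to*
$$1-\exp\Big(-\sum_{\ell\ge1}\frac{c^\ell q_\ell}{\ell}\Big)<1.\tag{6}$$
*This is also the limiting probability that $G$ has a stabilizing cycle.*

## 5. Numerical Examples

**Example 1.** Let $A$ have independent centred Gaussian entries of variance $\eta^2$. The variables $r_i(A)/\eta$ are independent and have chi distributions with $d-i+1$ degrees of freedom. For $s<k$,
$$\mathsf E(\eta\chi_k)^{-s}=(2\eta^2)^{-s/2}\,\frac{\Gamma((k-s)/2)}{\Gamma(k/2)}.$$
Let $k_0>0$ solve $(\Gamma'/\Gamma)(k_0/2)=-\log(2\eta^2)$. The minimum over $s\ge0$ is at $s=(k-k_0)_+$, so
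$$c_*=\prod_{k_0<k\le d}(2\eta^2)^{(k-k_0)/2}\,\frac{\Gamma(k/2)}{\Gamma(k_0/2)}.$$
As $\eta\to\infty$ this is $\eta^{d(d+1)/2+o(1)}$. By comparison, a typical vertex needs degree of order $\eta^{d^2}$ to have an outneighbour of norm less than one.

**Example 2.** Take $d=2$ and condition on $\det A>0$. This leaves $c_*$ unchanged and makes Theorem 3 applicable. The choice $k_0=1/2$ corresponds to $\eta\approx5.854$ and gives
$$c_*=2\eta^2\sqrt\pi/\Gamma(1/4)^2\approx9.24.$$
For subcritical $c$ we have $\nu>0$ exactly when $c>\eta\sqrt{2/\pi}\approx4.67$. Between these two values, (5) strictly exceeds (6). Thus, with positive limiting probability, the system is stabilizable although no cycle is stabilizing and every stabilizing signal has overshoot above $N^\varepsilon$.

## 6. Conclusion

For isotropic orientation-preserving planar systems on sparse random digraphs, we have found the limiting probability of stabilizability at every noncritical degree. The case $c=c_*$ is not treated. If $d\ge3$, or if negative determinants occur, our subcritical result covers only signals of overshoot at most $N^\varepsilon$. Removing this restriction by our method would require, in particular, a substitute for Lemma 4, which rests on the order-preserving action of the matrices on the circle.

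## 7. Proofs of Main Results

### 7.1 Products of independent matrices

We use two facts about a $2\times2$ matrix $g$. If $|\det g|=1$ and $e$ is uniform on the unit circle, then
$$\mathsf E|ge|^{-p}=\mathsf E|ge|^{p-2}\qquad(p\in\mathbb R).\tag{7}$$
This holds because $e\mapsto ge/|ge|$ has Jacobian $|ge|^{-2}$ and $g^{-1}$ has the same singular values as $g$. In particular $\mathsf E|ge|^{-1}\le(\mathsf E|ge|^{-2})^{1/2}=1$. Next, if $\det g>0$ and $\alpha$ is a uniform angle, then
$$\operatorname{tr}(R_\alpha g)\overset{\rm law}=(\varsigma_1+\varsigma_2)\cos\alpha,\qquad \tfrac2\pi x\le\mathsf P(|\cos\alpha|\le x)\le x\quad(0\le x\le1).\tag{8}$$

**Lemma 1.** *If $c>c_*$, then (4) holds for some $m$ and $M$.*

*Proof.* Multiplying $A$ on the right by a rotation of the coordinate plane $(k,k+1)$ changes only $r_k$ and $r_{k+1}$. Averaging over this rotation and using (7) shows that $\kappa$ is invariant under $(s_k,s_{k+1})\mapsto(s_{k+1}+1,s_k-1)$. This is the classical symmetry of spherical functions [9]. Thus $\kappa$ is a symmetric convex function of $(s_i+i)_i$.

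Given $s\ge0$, choose $a$ so that $s(a)$ has the same coordinate sum. The vector $(s(a)_i+i)_i=(\max(a+1,i))_i$ is majorized by $(s_i+i)_i$, so $\kappa(s(a))\le\kappa(s)$. Hence $\inf_{s\ge0}\kappa(s)=1/c_*$.

A suitable rotation of the plane $(k,k+1)$ makes $r_k=r_{k+1}$. Iterating brings all $r_i$ arbitrarily close to $|\det A|^{1/d}$. Therefore $(\log r_i(A))_i$ lies in the open negative orthant $O$ with positive probability, and its Cramér rate function $I$ is finite somewhere in $O$. Cramér's lower bound for open sets [7, §6.1] and Fenchel duality give
$$\liminf_n\tfrac1n\log\mathsf P\big(r_i(B_n)<1\ \forall i\big)\ge-\inf_OI=\inf_{s\ge0}\log\kappa(s)>-\log c.$$

Consequently there are $n$, $\vartheta<1$ and $M$ such that, with probability greater than $c^{-n}$, the matrices $T_1,\dots,T_n$ have norms at most $M$ and their product has diagonal entries of modulus at most $\vartheta$. A product of $k$ such triangular blocks has norm $O(k^d\vartheta^k)$. Take $m=kn$ with $k$ large. ∎

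**Lemma 2.** *If $s\ge0$ and $0\le s_k-s_{k+1}\le1$ for all $k<d$, then $\mathsf E\,\Xi_s(B_\ell)^{-1}\le C_d\,\kappa(s)^\ell$.*

*Proof.* We count invariant flags, following Dedieu and Shub [6]; see [1] for the real case. Fix $B$ and let $U$ be Haar distributed on $SO(d)$. The matrix $UB$ has an invariant flag whose successive quotients each carry one real eigenvalue or one nonreal pair, in order of nonincreasing modulus. Call such a flag *ordered*, and fix one of the finitely many possible sequences of dimensions.

For each flag $F$ of this type, $UBF$ is uniformly distributed. The area formula gives, for measurable $h\ge0$,
$$\mathsf E\sum_{F:\,UBF=F}h(U,F)=\int\mathsf E\big[h(U,F)\,|\det(I-D_F)|\ \big|\ UBF=F\big]\,dF.$$
Here $dF$ is the invariant probability measure and $D_F$ is the derivative at $F$ of the action of $UB$. Take $h=\Xi_s(UB)^{-1}$ on ordered flags and $h=0$ otherwise. At an ordered flag the eigenvalues of $D_F$ are ratios $\lambda_j/\lambda_i$ of modulus at most one, so $|\det(I-D_F)|\le2^{d^2}$.

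Let $V\in SO(d)$ carry the standard flag to $F$, and let $T$ be the triangular factor of $BV$. Given $UBF=F$, the matrix $UB$ is conjugate to $OT$, where $O$ is Haar distributed on the block-diagonal subgroup of $SO(d)$. Given their determinants, the blocks of $O$ are independent.

A diagonal block of size one contributes $r_k^{-s_k}$ to $h$. By (8), a block of size two with singular values $\varsigma_1,\varsigma_2$ has nonreal eigenvalues with probability at most $2(\varsigma_2/\varsigma_1)^{1/2}$. Its expected contribution is thus at most
$$2(\varsigma_2/\varsigma_1)^{1/2}(\varsigma_1\varsigma_2)^{-(s_k+s_{k+1})/2}\le2\varsigma_1^{-s_k}\varsigma_2^{-s_{k+1}}\le2r_k^{-s_k}r_{k+1}^{-s_{k+1}}.$$
It follows that $\mathsf E\,\Xi_s(UB)^{-1}\le C_d\,\mathsf E\prod_ir_i(BV)^{-s_i}$ with $V$ Haar distributed. Now use isotropy and (3). ∎

The expected number of cycles of length $\ell$ in $G$ is at most $c^\ell/\ell$. So, for $s$ as in Lemma 2 and $\delta\ge0$,
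$$\mathsf E\,\#\{\text{cycles }C:\ |C|=\ell,\ \Xi_s(A_C)\le e^{\delta\ell}\}\le C_d\,(c\kappa(s)e^\delta)^\ell.\tag{9}$$

### 7.2 Proof of Theorem 1

When a vertex becomes a root, its matrix and outgoing edges have not been examined. While fewer than $N^{0.9}$ vertices are marked, the number of children of a vertex, given the past, stochastically dominates a fixed bounded random variable. Its mean can be taken as close to $c$ as we wish. By (4), the numbers of vertices accepted from successive roots therefore dominate independent, identically distributed bounded variables of mean greater than one. By Hoeffding's inequality, a round fails with probability $e^{-\Omega(\Lambda^2)}$.

Each root marks $O(1)$ vertices in expectation, so the expected total is $O(\sqrt N\Lambda^3)$. Markov's inequality gives the stated bound.

Step 3 considers at least $N\Lambda^2/2$ possible edges. None has been tested, since its head was marked before its tail was expanded. All are absent with probability at most $e^{-c\Lambda^2/2}$. The decay estimate holds because each full block has norm at most $1/2$ and each matrix has norm at most $M$.

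Finally, run the algorithm $\lceil N^{1/3}\rceil$ times, keeping the marks and starting each time from unmarked vertices. The expected number of marks is $o(N^{0.9})$, and the failure probabilities sum to $o(1)$. ∎

### 7.3 Proof of Theorem 2

Put $s=(1-\varepsilon)s(a)$ with $\varepsilon>0$ small. This does not change which closed walks are contractive. By Jensen's inequality we still have $c\kappa(s)<1$, and now
$$p:=s_1-s_2\in(0,1).$$
Fix $\delta>0$ with $c\kappa(s)<e^{-\delta}$, and fix $b>0$. Define
$$\psi(B)=\|B\|^{-p}(\det B)^{-s_2}.$$
By (3), $\mathsf E\psi(B_\ell)\le\kappa(s)^\ell$. Call a cycle $C$ *regular* if $\Xi_s(A_C)\ge e^{\delta|C|}$ and $\sum_{v\in C}\xi(A_v)\le b|C|$.

**Lemma 3.** *W.h.p., for every $n\le\Lambda^{21/20}$,*
$$\sum_W\psi(A_W)\le N^2e^{-\delta n},$$
*where the sum is over the walks of length $n$ in $G$ whose traces contain only regular cycles.*

*Proof.* Put $X=\Lambda^{1/20}$, so that $n\le X^{21}$.

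*Step 1: sparsity.* Choosing a spanning tree first, we see that the expected number of connected subgraphs of $G$ with $k$ vertices and $k+j$ edges is at most $(2ec)^kk^2(ck^2/N)^j$. Hence, for a suitable constant $C_0$, w.h.p.
$$\text{every connected subgraph with $k\le\Lambda^2$ vertices has at most }k+C_0k/\Lambda\text{ edges.}\tag{10}$$
The *shape* of a walk is its class under relabelling of the vertices. Fix a shape $(v_1,\dots,v_n)$ whose trace $H$ satisfies (10). Then $H$ has at most $C_0X$ more edges than vertices. A connected subgraph of $H$ with fewer than $\Lambda/C_0$ vertices contains at most one cycle, even if orientations are ignored.

*Step 2: pieces.* Call a cycle of $H$ *short* if its length is at most $X^{15}$. By Step 1, short cycles are disjoint, have no chords, and are not joined to one another by edges. There are $O(X)$ of them.

An edge $(u,v)$ outside the short cycles is *plain* if it is the only edge leaving $u$, the only edge entering $v$, and $u\ne v_n$, $v\ne v_1$. The other edges outside the short cycles are *links*. Every vertex except possibly $v_1$ has positive indegree, and every vertex except possibly $v_n$ has positive outdegree. The bound on the number of edges therefore shows that there are $O(X)$ links.

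The plain edges arrange the vertices off the short cycles into $O(X)$ disjoint paths, possibly single vertices, which we call *segments*. Segments and short cycles are *pieces*. The walk is a sequence of *factors* joined by links. Each factor is a complete traversal of a segment or a *run* along a short cycle.

A segment is traversed $O(X^6)$ times, because a return takes more than $X^{15}$ steps. For a segment adjacent to a short cycle, a return takes more than $\Lambda/(2C_0)$ steps by Step 1. Such a segment is traversed at most $m_0=\lceil2C_0X\rceil+1$ times. There are thus $O(X^2)$ runs and $O(X^7)$ factors. The pieces and the list of factors determine the shape, so the number of shapes under consideration is
$$\mathcal T\le\exp\big(O(X^7\log\Lambda)\big).$$

Give each segment a multiplicity equal to its number of traversals, and give each short cycle the multiplicity $m_0$. Number the pieces $1,\dots,r$ so that their multiplicities satisfy $m_1\ge\dots\ge m_r$, placing short cycles first in case of ties. Each short cycle then precedes all segments adjacent to it.

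*Step 3: revealing the pieces.* Fix an injective labelling of $H$ by $\mathcal P$, giving a sequence $W$. Let $z=(1,-i)^\top/\sqrt2$ and $\Pi=zz^*$. Then
$$R_\alpha=e^{i\alpha}\Pi+e^{-i\alpha}(I-\Pi),\qquad |z^*Bz|=\tfrac12(\varsigma_1+\varsigma_2)\ge\tfrac12\|B\|\quad\text{if }\det B>0.$$
Let $F_j$ be obtained from $z^*A_Wz$ by replacing the matrix of every factor belonging to a piece of index greater than $j$ by $\Pi$. Then $F_0=1$ and $|F_r|\le\|A_W\|$.

If piece $j$ is a short cycle, the factors next to its runs are still replaced by $\Pi$ in $F_j$. Hence $F_j/F_{j-1}=\prod_Uz^*A_Uz$, the product being over these runs $U$. If the cycle is regular, splitting $U$ into full turns and a remainder gives $\psi(A_U)\le e^{-\delta|U|+O(X^{15})}$.

Suppose instead that piece $j$ is a segment with $\ell_j$ vertices. Its matrix can be represented as $R_\alpha DR_\beta$, with $D$ positive diagonal, $\alpha,\beta$ uniform, and the three independent. The expression $e^{im_j\alpha}F_j$ is a polynomial of degree $m_j$ in $e^{2i\alpha}$. Its leading coefficient is obtained by replacing $R_\alpha$ by $\Pi$. Treating this coefficient in the same way as a function of $\beta$ gives the leading coefficient $(z^*Dz)^{m_j}F_{j-1}$.

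For a polynomial $P$ of degree $m$ with leading coefficient $a_m$, factorization and Hölder's inequality give
$$\mathsf E|P(e^{2i\alpha})|^{-p/m}\le|a_m|^{-p/m}\sup_{w\in\mathbb C}\mathsf E|e^{2i\alpha}-w|^{-p}.$$
The supremum is finite because $p<1$. Applying this twice shows that
$$Y_j:=|F_j/F_{j-1}|^{-p/m_j}(\det D)^{-s_2}$$
satisfies
$$\mathsf E[Y_j\mid\text{matrices of pieces }1,\dots,j-1]\le C\kappa(s)^{\ell_j}.\tag{11}$$
Let $n'$ be the total length of the runs. If the short cycles are regular, telescoping gives
$$\psi(A_W)\le N^{o(1)}e^{-\delta n'}\prod_{\text{segments }j}Y_j^{m_j}.\tag{12}$$

*Step 4: summation.* For $1\le k\le m_1$, let $H_k$ consist of the pieces of multiplicity at least $k$ and the links traversed at least $k$ times. This is a subgraph of $H$, its pieces form an initial segment of our ordering, and $H_1=H$. Put
$$S_k=\sum_{\text{embeddings of }H_k\text{ in }G}\ \ \prod_{\text{segments }j\text{ of }H_k}Y_j.$$
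The product depends only on the embedding of $H_k$. By (12), the walks of our shape contribute at most $N^{o(1)}e^{-\delta n'}\prod_kS_k$. Writing $v(\cdot)$ and $e(\cdot)$ for the numbers of vertices and edges, (11) gives
$$\mathsf ES_k\le N^{v(H_k)-e(H_k)}c^{e(H_k)}\prod_{\text{segments }j\text{ of }H_k}C\kappa(s)^{\ell_j}.$$

Now $\sum_k(v(H_k)-e(H_k))$ is the number of segment traversals minus the number of link traversals, and is therefore at most $1$. Also $\sum_ke(H_k)=n-n'+O(X^{17})$. Since $\Lambda=X^{20}$,
$$\prod_k\mathsf ES_k\le N^{1+o(1)}(c\kappa(s))^{n-n'}.$$
By Markov's inequality, w.h.p. $S_k\le\mathcal T\Lambda\,\mathsf ES_k$ for all shapes and all $k\le m_1=O(X^6)$. The total loss, including the sum over shapes, is $\mathcal T(\mathcal T\Lambda)^{O(X^6)}=N^{o(1)}$. ∎

We next estimate how rarely a trajectory can grow and then shrink. Given $M_1,\dots,M_n\in SL_2(\mathbb R)$, put $M_{[t]}(\theta)=R_\theta M_t\cdots R_\theta M_1$. For $h>0$, call $\theta$ *$h$-resonant* for this sequence if some $\varphi\in\mathbb C^2\setminus\{0\}$ satisfies
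$$\max_t|M_{[t]}(\theta)\varphi|\ge e^h\max\big(|\varphi|,|M_{[n]}(\theta)\varphi|\big).$$

**Lemma 4.** *If the circle is cut into $q\ge e^{2h}$ equal arcs, the proportion of arcs containing an $h$-resonant point is at most $18ne^{-2h}$.*

*Proof.* Write $M=M_{[n]}$, $\Omega=R_{\pi/2}$ and $S=\sum_{t=1}^nM_{[t]}^\top M_{[t]}$. Since $g^{-1}\Omega=\Omega g^\top$ on $SL_2(\mathbb R)$, differentiation in $\theta$ gives $M'=M\Omega S$.

In the polar decomposition $M=R_\beta P$, this reads $\beta'\Omega P+P'=P\Omega S$. Multiplying by $\Omega^\top$ and taking traces gives $\beta'\operatorname{tr}P=\operatorname{tr}(P^{-1}S)$. As $I+P^2=(\operatorname{tr}P)P$,
$$\beta'=\operatorname{tr}\big((I+M^\top M)^{-1}S\big)\ge\frac{\varphi^*S\varphi}{|\varphi|^2+|M\varphi|^2}\qquad(\varphi\neq0).$$
So $\beta'>0$ everywhere, and $\beta'\ge e^{2h}/2$ at resonant points.

Deforming each $M_t$ to $I$ shows that $\beta$ increases by $2\pi n$ around the circle. The set $\{\beta'\ge e^{2h}/2\}$ therefore has normalized measure at most $2ne^{-2h}$. It is defined by a trigonometric polynomial inequality of degree at most $4n$, so it has at most $8n$ components. It meets at most $2nqe^{-2h}+16n$ arcs. ∎

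The next lemma passes from walks of moderate length to all closed walks. Excluding rotation angles to prevent cancellation is the approach of [8, 3]. Here we sum over nested resonances jointly, so that the losses at different scales do not accumulate.

**Lemma 5.** *Fix $p\in(0,1)$ and $\delta,b>0$. Consider a digraph with at most $N$ vertices, carrying numbers $w_v>0$ and matrices $M_v\in SL_2(\mathbb R)$, such that*
$$\sum_{v\in W}\log\|M_v\|\le b(|W|+\Lambda)\quad\text{for every walk }W,\tag{13}$$
*with repeated vertices counted each time. Let $w(W)$ and $M_W(\theta)$ be the products of the $w_v$ and of the $R_\theta M_v$ along $W$. Outside a set of $\theta$ of measure $o(1)$, uniformly in these data, the condition*
$$\sum_{|W|=n}w(W)\|M_W(\theta)\|^{-p}\le N^2e^{-\delta n}\quad\text{for all }n\le\Lambda^{21/20}\tag{14}$$
*implies that $w(W)\rho(M_W(\theta))^{-p}<1$ for every closed walk $W$.*

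*Proof.* Fix $\gamma>1$ with $p'=\gamma p<1$, and put $J=\lceil\sqrt{\log\Lambda}\rceil$. For each $i\in\{1,\dots,J\}$ consider the scales
$$g=\lceil\Lambda\rceil J^{3i},\qquad L=Jg,\qquad h_0=J^2g,\qquad h_k=\gamma^{k-1}J^3g\quad(k\ge1).$$
For large $N$ we have $L\le\Lambda^{21/20}$. The intervals $[g,h_1)$ belonging to different $i$ are disjoint.

*Step 1: the exceptional set.* Fix $i$. For $k\ge0$, let $\mathcal A_k$ be the dyadic partition of the circle whose number of arcs is the least power of two that is at least $e^{2h_k}$. Let $\chi_k(W,\theta)=1$ if the arc of $\mathcal A_k$ containing $\theta$ has an $h_k$-resonant point for $W$, and $\chi_k(W,\theta)=0$ otherwise. For uniform $\theta$, Lemma 4 gives
$$\mathsf E[\chi_k(W)\mid\mathcal A_{k-1}]\le36|W|e^{-2(h_k-h_{k-1})}.\tag{15}$$

Cut any walk $W$, from its start, into *blocks* $U$ of length $L$, the last possibly shorter. Define
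$$\omega_0(W)=e^{\delta|W|/4}w(W)\prod_U\sup_{\theta'}\|M_U(\theta')\|^{-p},$$
where $\theta'$ ranges over the arc of $\mathcal A_0$ containing $\theta$. Then put
$$\omega_1(W)=e^{2p'h_1}\chi_1(W)\,\omega_0(W),$$
$$\omega_k(W)=e^{2p'(h_k-h_{k-1})}\chi_k(W)\sum_{W=W_1\cdots W_r}\ \prod_{j=1}^r\omega_{k-1}(W_j)\qquad(k\ge2).$$
The sum is over all decompositions into $r\ge1$ consecutive nonempty subwalks. With $\delta_k=2^{-k-2}\delta$, set
$$Z_k=\sum_W\omega_k(W)e^{\delta_k|W|},$$
summing over all nonempty walks. This is constant on the arcs of $\mathcal A_k$.

By (13), the matrix of a block varies by at most $2\pi Le^{b(L+\Lambda)-2h_0}\le1$ on an arc of $\mathcal A_0$. Its norm, being at least one, varies by a factor of at most two. Thus (14) implies
$$Z_0\le\sum_{j\ge0}\big(2N^2e^{-\delta L/2}\big)^j\sum_{n=1}^L2N^2e^{-\delta n/2}\le N^3.$$

Now use (15), the inequality $ne^{\delta_kn}\le\delta_k^{-1}e^{\delta_{k-1}n}$, and the fact that $\sum_{r\ge1}Z_{k-1}^r\le1$ when $Z_{k-1}\le1/2$. Markov's inequality gives
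$$\mathsf P(Z_0\le N^3,\ Z_1>\tfrac12)\le72\,\delta_1^{-1}N^3e^{2h_0-2(1-p')h_1},$$
$$\mathsf P(Z_{k-1}\le\tfrac12,\ Z_k>\tfrac12)\le72\,\delta_k^{-1}e^{-2(1-p')(h_k-h_{k-1})}\qquad(k\ge2).$$
These bounds sum to at most $1/N$ for large $N$. So, outside a set of normalized measure $J/N$, condition (14) implies
$$Z_0\le N^3\quad\text{and}\quad Z_k\le\tfrac12\ \text{ for all }k\ge1,\qquad\text{for every }i.\tag{16}$$
Fix a $\theta$ satisfying (16).

*Step 2: the oscillations of one trajectory.* Let $W$ be a closed walk. Replacing it by a power, assume $n=|W|\ge\Lambda^2$. Put $\rho=\rho(M_W)\ge1$. Take a complex eigenvector $\varphi_0$ for an eigenvalue of modulus $\rho$, and let $(\varphi_t)_{t\in\mathbb Z}$ be its trajectory along the periodic extension of $W$. Then $f(t)=\log|\varphi_t|$ satisfies $f(t+n)=f(t)+\log\rho$.

We decompose $f$ in the manner of the $h$-extrema of Neveu and Pitman [16]. A *zigzag* is an $n$-periodic division of the time axis into alternating *ascents* and *descents*, possibly degenerate. On an ascent, $f$ attains its minimum at the left end and its maximum at the right end. On a descent the reverse holds. The *height* of an interval is the difference of these two values. A *valley* is the left end of an ascent.

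Initially, regard each time step as a descent followed by an ascent, one of them degenerate. While there is more than one descent per period, merge an interval of least height with its two neighbours, and do so periodically. The result is again a zigzag. When one descent per period remains, its height is at most that of the ascent. Remove it too, and regard the whole axis as one ascent.

Let $d_1\le\dots\le d_n$ be the heights removed. The $j$th operation lowers the total height of the descents in a period by $d_j$. By (13), $\sum_jd_j\le2bn$. Put
$$V(h)=\#\{j:d_j\ge h\},\qquad D(h)=\sum_{d_j\ge h}d_j,$$
and let $\mathcal Z(h)$ be the result of all operations with $d_j<h$. Induction on the operations gives the following.

- $\mathcal Z(h)$ has $V(h)$ valleys per period, and all its heights are at least $h$. The set of valleys shrinks as $h$ increases.
- Over one period, the descents of $\mathcal Z(h)$ lower $f$ by $D(h)$ and the ascents raise it by $D(h)+\log\rho$.
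- Within an ascent of $\mathcal Z(h)$, $f$ never falls by more than $h$. Within a descent it never rises by more than $h$.

For the last item, note that when a descent of height $d_j$ is merged with its neighbours, any fall not contained in one of the two ascents is at most $d_j$. The other case is symmetric. The final operation is covered by the same observation, since the values of $f$ at successive valleys are then nondecreasing.

By the pigeonhole principle, choose $i$ with $D(g)-D(h_1)\le2bn/J$. Then also $gV(g)=O(n/J)$.

*Step 3: comparison with the block norms.* If $V(h_1)>0$, let $k^*$ be the largest $k$ with $V(h_k)>0$, and rotate $W$ to start at a valley of $\mathcal Z(h_{k^*})$. For $1\le k\le k^*$, the valleys of $\mathcal Z(h_k)$ cut $W$ into $V(h_k)$ subwalks, which we call *$k$-windows*. The angle $\theta$ is $h_k$-resonant for each of them. For $k\ge2$, each $k$-window is a concatenation of $(k-1)$-windows. Cut every $1$-window into its blocks. If $V(h_1)=0$, cut $W$ itself into blocks.

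Subdivide the blocks at the endpoints of $\mathcal Z(g)$. This gives at most $n/L+3V(g)+1$ intervals $[t_1,t_2]$, each of length at most $L$. In unitary frames of determinant one whose first vectors are parallel to $\varphi_t$, the matrices are upper triangular, with diagonal entries of moduli $e^{\pm(f(t)-f(t-1))}$. Multiplying out shows that the product over $[t_1,t_2]$ has norm at most
$$\big(2+L\max_v\|M_v\|\big)\exp\Big(f(t_1)+f(t_2)-2\min_{[t_1,t_2]}f\Big).$$
By (13) the prefactor is at most $e^g$. The logarithm of this bound is therefore at most $f(t_2)-f(t_1)+3g$ inside an ascent, and at most $f(t_1)-f(t_2)+3g$ inside a descent. Summing,
$$\sum_{\text{blocks }U}\log\|M_U\|\le\log\rho+2D(h_1)+O(n/J).\tag{17}$$

*Step 4: conclusion.* Suppose $V(h_1)>0$. Rounding each $d_j\ge h_1$ down to the nearest $h_k$ gives
$$D(h_1)\le\gamma\Big(h_1V(h_1)+\sum_{k\ge2}(h_k-h_{k-1})V(h_k)\Big).$$
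By (16), the product of $\omega_{k^*}$ over the $k^*$-windows is at most one. Keeping only the decomposition into windows in each sum defining $\omega_k$, we obtain
$$e^{2pD(h_1)}e^{\delta n/4}w(W)\prod_U\|M_U\|^{-p}\le1.$$
If $V(h_1)=0$, then $D(h_1)=0$ and the left side is at most $\omega_0(W)\le N^3$. In both cases (17) gives
$$w(W)\rho^{-p}\le N^3e^{-\delta n/4+O(n/J)}<1$$
for large $N$, since $n\ge\Lambda^2$. ∎

*Proof of Theorem 2.* Only i) ⇒ ii) needs proof. Take $\delta$ small and $b$ large. By (9), dominated convergence and the exponential moment of $\xi$, the expected number of cycles that are neither $s$-contractive nor regular is then as small as we wish, uniformly in $N$. For large $b$, a first-moment bound also shows that w.h.p. every simple path with $\ell$ vertices has $\sum\xi(A_v)\le b(\ell+\Lambda)$.

Let $\theta$ be an independent uniform angle. Since $(R_\theta A_v)_v$ has the law of $(A_v)_v$, it suffices to prove the theorem for the rotated family. Put
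$$M_v=A_v/\sqrt{\det A_v},\qquad w_v=(\det A_v)^{-(s_1+s_2)/2}.$$

Suppose $G'$ has no $s$-contractive cycle for the rotated family. Outside an event of arbitrarily small probability, all its cycles are then regular. Every walk decomposes into cycles and one simple path, and $\log\|M_v\|\le\xi(A_v)$, so (13) holds on $G'$. Lemma 3 gives (14). Condition (13) does not involve $\theta$, so we may apply Lemma 5 conditionally on $G$ and $(A_v)_v$. Its conclusion says exactly that $\Xi_s>1$ for every closed walk of $G'$ in the rotated family. ∎

### 7.4 Proofs of Theorem 3 and Corollary 1

The case $c>c_*$ of Theorem 3 follows from Theorem 1, so let $c<c_*$.

We use the standard local description of a sparse random digraph [10, 2]. Suppose $c>1$. Condition on finitely many given disjoint cycles being present, and explore forwards and backwards from them to depth $\lfloor\Lambda/(4\log c)\rfloor$. These explorations have expected size $O(N^{1/4})$. W.h.p. they are therefore disjoint trees that can be coupled with independent Poisson$(c)$ Galton–Watson trees, one for each cycle vertex and each direction. Each such tree dies out with probability $\zeta$.

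Call a cycle *attached* if both its explorations reach the full depth. By the Kesten–Stigum theorem, both final generations of an attached cycle have at least $N^{1/5}$ vertices w.h.p. For $c\le1$ we have $\zeta=1$, and we call no cycle attached. For every $c$, w.h.p. each unattached cycle of bounded length is an entire strong component, because one of its explorations is a finite forest.

The method of moments now shows that the cycles of bounded length converge to a marked Poisson process. There are $c^\ell/\ell$ cycles of length $\ell$ on average. Each is attached with probability $(1-\zeta^\ell)^2$ and independently carries a copy of $B_\ell$.

*Upper bound.* Obtain $G'$ by deleting every strong component that is a single cycle. Take $a>0$ with $c\kappa(s(a))<1$. A closed walk stays in one strong component. By Fact 1 and Theorem 2, w.h.p. stabilizability therefore implies that $G$ has a stabilizing cycle, or that $G'$ has a cycle with
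$$|\lambda_1|\,|\lambda_2|^{(1-1/a)_+}\le1.$$
By (9), cycles of either kind with length above $\ell_0$ have total expectation tending to zero as $\ell_0\to\infty$, uniformly in $N$. The Poisson limit bounds the upper limit of the probability by (5) with $(1-1/a)_+$ in place of $\nu$. Here equality in the last display has probability zero, because $B_\ell$ has a density. By Lemma 2 the series converges. Its terms decrease as $a$ decreases, and letting $a\to a_c$ gives the upper bound in (5).

*Lower bound.* By the Poisson limit, it suffices to prove the following lemma and then let the bound on the cycle length grow. The second-moment computation resembles that of [15].

**Lemma 6.** *Let $1<c<c_*$ and $\nu>0$. Condition on a fixed cycle $C$ being present and on its matrices, and suppose that $|\lambda_1||\lambda_2|^\nu<1\le|\lambda_1|$ for $A_C$. The probability that $C$ is attached and (1) is not stabilizable tends to zero.*

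*Proof. Step 1: nearly conformal blocks.* Put $F(u)=\log\kappa\big(\frac{u+1}2,\frac{u-1}2\big)$. This function is convex, and $F(0)\le0$ by (7). It is finite and continuous on $[0,u_1]$ for some $u_1>1$ with $F(u_1)<-\log c$. Since $a_c>1$, the point $u=2a_c-1$ satisfies $1<u<u_1$, $F(u)=-\log c$ and $y:=-F'(u)>0$.

Tilt the law of $A$ by the density $c\,r_1^{-(u+1)/2}r_2^{-(u-1)/2}$. Under the tilted law $\xi$ is integrable, by (7), Hölder's inequality and $F(u_1)<\infty$. The mean of $\frac12\log(r_1r_2)$ is $y$. The mean of $\log(r_1/r_2)$ is zero, by differentiating (7) at $p=1$. Both Lyapunov exponents of the tilted triangular product $T_m\cdots T_1$ therefore equal $y$.

Call a block of $m$ matrices *good* if both singular values of its product lie in $[e^{m(y-\varepsilon)},e^{m(y+\varepsilon)}]$. Undoing the tilt, for each $\varepsilon>0$ and all large $m$ we get
$$\mu:=c^m\,\mathsf P(\text{good})\ge\tfrac12e^{mu(y-\varepsilon)}.$$

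*Step 2: candidates.* Write $\log|\lambda_{1,2}(A_C)|=\bar\chi\pm\chi$. The hypothesis says $u\bar\chi+\chi<0$. We can therefore choose $\alpha,\beta,\beta'>0$ with
$$y+\alpha\bar\chi<0,\qquad\alpha\chi<\beta<\beta'<uy.$$
Choose $K$ large, then $\varepsilon$ small with $\varepsilon K<1/20$, and then $m$ with $\mu\ge e^{\beta'm}$. Put $k=\lceil K\Lambda/m\rceil$, $\ell=km$ and $\Delta=e^{-\beta\ell}$.

Condition on the two explorations from $C$ and on their matrices. Let $S$ and $S'$ be the final forward and backward generations. We may assume that $|S|,|S'|\ge N^{1/5}$, that at most $N^{1/3}$ vertices were explored, and that $\sum\xi(A_v)=O(\Lambda)$ along each tree path.

For $x\in S$ and $x'\in S'$, consider the walk from $x'$ along its tree to $C$, then $\lceil\alpha\ell\rceil$ times around $C$, and then on to $x$. Its matrix $X=X_{x,x'}$ satisfies
$$\log\det X=2\alpha\bar\chi\ell+O(\Lambda),\qquad \log\frac{\|X\|}{\sqrt{\det X}}\le\alpha\chi\ell+O(\Lambda),$$
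with constants independent of $K$, $\varepsilon$ and $m$.

A *candidate* is a sequence $P=(x,v_1,\dots,v_\ell,x')$ with distinct unexplored $v_j$. None of its edges has been examined. Let $\hat B$ be $A_{v_\ell}\cdots A_{v_1}$ normalized to determinant one. The candidate *succeeds* if its $\ell+1$ edges are present, its $k$ consecutive blocks are good, and
$$|\operatorname{tr}(X\hat B)|\le\Delta\|X\|.\tag{18}$$
For large $K$, a successful candidate completes a closed walk whose matrix has $\operatorname{tr}^2<4\det$ and $\det<1$. This walk is stabilizing.

Goodness is unaffected by rotating the product of one block, and a normalized good block and its inverse have norm at most $e^{m\varepsilon}$. So, when all blocks are good, (8) shows that (18) has probability between $\Delta e^{-\varepsilon\ell}/\pi$ and $\Delta e^{\varepsilon\ell}$. This remains true conditionally on everything except the rotation of any one block.

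*Step 3: two moments.* Let $Y$ be the number of successful candidates, and put $\mathcal M=|S||S'|(c/N)\mu^k\Delta$. For large $K$,
$$\mathsf EY\ge(1-o(1))\,\mathcal Me^{-\varepsilon\ell}/\pi\longrightarrow\infty.$$

Candidates with no common interior vertex are independent. Fix $P$ and condition on its success. Consider the candidates $P'\ne P$ whose common vertices and edges with $P$ form $i\ge1$ disjoint paths, with $w$ vertices in total. There are at most $(\ell+2)^{3i}$ choices for the lengths and positions of these paths. For each choice, the expected number of such $P'$ with all edges present is at most
$$|S||S'|\,(c/N)\,c^{\ell-w+i}N^{-i/5}.$$
Indeed, each common path costs a factor $1/N$, or $1/|S|$ or $1/|S'|$ if it contains an endpoint. No common path contains both endpoints.

Suppose $j$ blocks of $P'$ meet $P$, so that $jm\le w+2mi$. Requiring the other $k-j$ blocks to be good replaces $c^{\ell-w+i}$ by at most $\mu^{k-j}c^{(2m+1)i}$. If $j<k$, a block disjoint from $P$ supplies the further factor $\Delta e^{\varepsilon\ell}$ for (18). If $j=k$, we use instead $1\le\mu^k\Delta$. The conditional expected number of successful $P'$ meeting $P$ is thus at most
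$$\mathcal Me^{\varepsilon\ell}\sum_{i\ge1}\big((\ell+2)^3c^{2m+1}N^{-1/5}\big)^i=o(\mathsf EY),$$
because $e^{2\varepsilon\ell}=O(N^{1/10})$. Hence $\operatorname{Var}Y=o((\mathsf EY)^2)$, and $Y>0$ w.h.p. ∎

This completes the proof of Theorem 3. ∎

*Proof of Corollary 1.* For $c<c_*$, (9) shows that w.h.p. the remaining digraph has no $s(a)$-contractive cycle, and Theorem 2 applies. For $c>c_*$, w.h.p. only $N^{o(1)}$ vertices are deleted, so one of the disjoint cycles of Theorem 1 survives. ∎

### 7.5 Proof of Theorem 4

Choose $s=s(a)$ with $c\kappa(s)<1$, put $|s|=\sum_is_i$, and let $\varepsilon<1/(2|s|)$. Since $r_i(B)\le\|B\|$, (3) gives
$$\mathsf P(\|B_\ell\|\le N^\varepsilon)\le N^{\varepsilon|s|}\kappa(s)^\ell.$$

Consider a signal with overshoot at most $N^\varepsilon$ that does not eventually repeat a single cycle. Stop it when its trace first has more edges than vertices. Its vertices were discovered in two runs of consecutive new vertices, of lengths $\ell_1\ge1$ and $\ell_2\ge0$. Each run has product of norm at most $N^\varepsilon$. The trace has $\ell_1+\ell_2+1$ edges, and it is determined by the two runs and three points of attachment. The expected number of such configurations is at most
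$$cN^{2\varepsilon|s|-1}\sum_{\ell_1,\ell_2}(\ell_1+\ell_2)^3(c\kappa(s))^{\ell_1+\ell_2}=o(1).$$

So w.h.p. every stabilizing signal with overshoot at most $N^\varepsilon$ eventually repeats a stabilizing cycle. By (9) and the Poisson limit for cycles of bounded length, the number of stabilizing cycles converges to a Poisson variable with finite mean $\sum_\ell c^\ell q_\ell/\ell$, and their lengths are bounded in probability. The overshoots of the corresponding periodic signals are therefore also bounded in probability. This proves (6). ∎
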